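# A short convergence proof for constrained logistic regression with online standardized data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the projected stochastic gradient process for binary logistic regression with online standardized data, and its average, converge almost surely to the model parameter. The observations are i.i.d., the covariates satisfy no affine relation, and the parameter lies in the closed convex constraint set. By measuring the distance to a small ball around the parameter, we avoid any estimate of the bias caused by standardization. The only limit theorems of probability used are the strong law of large numbers and the convergence of nonnegative supermartingales. Moments of order 2 and positive step-sizes with $\sum a_n=\infty$ and $\sum a_n^2<\infty$ suffice. The original theorem also required moments of order 4 and $\sum a_n/\sqrt n<\infty$.

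## 1 Introduction

When a regression model is fitted on a data stream, the means and standard deviations of the covariates are not known in advance. Each new batch can instead be standardized with the estimates obtained from earlier batches. Duarte et al. (2018) studied this method for linear regression, and Lalloué et al. (2019) for logistic regression under a convex constraint. Our source paper states the almost sure convergence of the logistic process as its Theorem 1, and refers to Lalloué et al. (2019) for the proof.

Where is the difficulty? Estimated means and standard deviations make the stochastic gradient biased. The usual treatment of a biased gradient follows the squared distance to the target $\theta$, requires the bias weighted by the step-sizes to be summable, and applies the theorem of Robbins and Siegmund (1971); see for example Geiersbach and Pflug (2019). Here, that calls for a rate of convergence of the empirical means and variances.

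We follow instead the squared distance to a ball of radius $\varepsilon$ centred at $\theta$. On the boundary of the ball, the mean step points strictly inwards. By compactness, this remains true once the standardization is accurate enough. By monotonicity of the logistic function, it is then true everywhere outside the ball. Inside the ball the distance is zero, so the direction of the step does not matter. No bias term is left to estimate.

The tools are classical. Requiring a drift only away from the target is the principle of the theorem of Dvoretzky (1956); see also Derman and Sacks (1959), and Venter (1966) for attraction to a set. The squared distance to a convex set is used in a similar way by Blackwell (1956). The supermartingale in our last step is the simplest case of the Robbins–Siegmund construction. Our contribution is to show that these ideas remove all the quantitative analysis of online standardization from the proof.

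## 2 Study of the process

We keep the notation of the source paper. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

Let $(R^1,\dots,R^p,S)$ be a random vector in $\mathbb R^p\times\{0,1\}$. Put
$$R=(R^1\ \dots\ R^p\ 1)',\qquad m=(E[R^1]\ \dots\ E[R^p]\ 0)',$$
$$\Gamma=\operatorname{diag}(1/\sigma^1,\dots,1/\sigma^p,1),\qquad Z=\Gamma(R-m),$$
where $\sigma^k$ is the standard deviation of $R^k$, or 1 for a discrete variable. With $h(v)=1/(1+e^{-v})$, the logistic model is $E[S\mid R]=h(Z'\theta)$. In particular,
$$E\big[Z\,(h(Z'\theta)-S)\big]=0.\tag{1}$$
The parameter $\theta$ belongs to a convex set $K\subset\mathbb R^{p+1}$, which is closed so that the projection $\Pi$ on $K$ is defined.

Let $(R_j,S_j)_{j\ge1}$ be an i.i.d. sample of $(R,S)$. Step $n$ uses a given number $m_n\ge1$ of new observations, with indices in $I_n=\{\mu_{n-1}+1,\dots,\mu_n\}$, where $\mu_n=m_1+\dots+m_n$.

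Define $\hat R_n$ and $\hat\Gamma_n$ like $m$ and $\Gamma$, using the empirical means and standard deviations of the first $\mu_n$ observations. The standard deviations may carry any deterministic correction factor tending to 1. We take $\hat R_0=0$, and replace an undefined or zero standard deviation by 1. Any other initialization based on past data would do.

Starting from $X_1$, constant or independent of the sample, set
$$\tilde Z_j=\hat\Gamma_{n-1}(R_j-\hat R_{n-1})\quad(j\in I_n),\qquad G_n=\frac1{m_n}\sum_{j\in I_n}\tilde Z_j\big(h(\tilde Z_j'X_n)-S_j\big),$$
$$X_{n+1}=\Pi(X_n-a_nG_n),\qquad \bar X_n=\frac1n\sum_{i=1}^nX_i .$$

**Theorem 1.** *In this setting, assume that $R^1,\dots,R^p$ have moments of order 2 and satisfy no affine relation, and that*
$$a_n>0,\qquad\sum_{n=1}^\infty a_n=\infty,\qquad\sum_{n=1}^\infty a_n^2<\infty .$$
*Then $X_n\to\theta$ and $\bar X_n\to\theta$ almost surely.*

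The hypotheses of Theorem 1 of the source paper imply these, and its conclusion is the same.

**Proof.** Let $\mathcal F_n$ be the $\sigma$-field generated by $X_1$ and the first $\mu_{n-1}$ observations. Fix $\varepsilon>0$.

*Step 1: the standardization is a matrix tending to the identity.* Let $Z_j=\Gamma(R_j-m)$ and $e=(0\ \dots\ 0\ 1)'$. Since $e'Z_j=1$, we have for $j\in I_n$
$$\tilde Z_j=A_nZ_j,\qquad A_n=\hat\Gamma_{n-1}\big(\Gamma^{-1}+(m-\hat R_{n-1})e'\big).$$
The matrix $A_n$ is $\mathcal F_n$-measurable. Each $\sigma^k$ is positive, so the strong law of large numbers for $R^k$ and $(R^k)^2$ gives $A_n\to\mathrm{Id}$ a.s.

*Step 2: outside the ball, the mean step points inwards.* For a matrix $A$, a unit vector $u$ and $t\ge0$, let
$$\varphi(A,u,t)=E\Big[u'AZ\,\big(h((\theta+tu)'AZ)-S\big)\Big].$$
The integrand is bounded in absolute value by $\|A\|\,\|Z\|$, so $\varphi$ is continuous by dominated convergence.

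For real $v$ and $w$, the function $t\mapsto v\,h(w+tv)$ is nondecreasing, and strictly increasing if $v\ne0$. Hence $\varphi$ is nondecreasing in $t$. The absence of an affine relation gives $P(u'Z\neq0)>0$, so by (1)
$$\varphi(\mathrm{Id},u,\varepsilon)>\varphi(\mathrm{Id},u,0)=0 .$$
By continuity and compactness of the unit sphere, there are $\delta>0$ and $\eta\in(0,1]$ such that $\varphi(A,u,\varepsilon)\ge\delta$ for all unit $u$ when $\|A-\mathrm{Id}\|\le\eta$. By monotonicity,
$$\varphi(A,u,t)\ge\delta\qquad\text{whenever }\|A-\mathrm{Id}\|\le\eta,\ \|u\|=1,\ t\ge\varepsilon.\tag{2}$$

*Step 3: one inequality for the distance to the ball.* Write $X_n=\theta+D_nU_n$, where $D_n=\|X_n-\theta\|$ and $\|U_n\|=1$ (take $U_n=e$ if $D_n=0$). Let
$$Y_n=\max(D_n-\varepsilon,0).$$
The projection $\Pi$ is 1-Lipschitz and fixes $\theta$, and $0\le D_n-Y_n\le\varepsilon$. Therefore
$$D_{n+1}\le\|D_nU_n-a_nG_n\|\le\varepsilon+\|Y_nU_n-a_nG_n\|,$$
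and so
$$Y_{n+1}^2\le\|Y_nU_n-a_nG_n\|^2=Y_n^2-2a_nY_n\,U_n'G_n+a_n^2\|G_n\|^2 .$$
The new batch is independent of $\mathcal F_n$. Integrating over it with the past held fixed, and using $|h-S_j|\le1$, gives
$$E[U_n'G_n\mid\mathcal F_n]=\varphi(A_n,U_n,D_n),\qquad E\big[\|G_n\|^2\mid\mathcal F_n\big]\le\|A_n\|^2E\|Z\|^2 .$$
Either $Y_n=0$ or $D_n>\varepsilon$. Thus (2) gives, with $C=4E\|Z\|^2$,
$$E[Y_{n+1}^2\mid\mathcal F_n]\le Y_n^2-2\delta a_nY_n+Ca_n^2\qquad\text{on }\{\|A_n-\mathrm{Id}\|\le\eta\}.\tag{3}$$

*Step 4: convergence.* Fix integers $N,L\ge1$. For $n\ge N$, let $\chi_n$ be the indicator of the event
$$\{Y_N\le L\ \text{ and }\ \|A_k-\mathrm{Id}\|\le\eta\text{ for }N\le k\le n\}\in\mathcal F_n .$$
Since $\chi_{n+1}\le\chi_n$, inequality (3) shows that
$$M_n=\chi_nY_n^2+2\delta\sum_{k=N}^{n-1}a_k\chi_kY_k+C\sum_{k=n}^\infty a_k^2\qquad(n\ge N)$$
satisfies $E[M_{n+1}\mid\mathcal F_n]\le M_n$. As $M_N$ is bounded, $(M_n)$ is a nonnegative supermartingale. It therefore converges a.s. to a finite limit (Doob, 1953).

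The middle term of $M_n$ is nondecreasing and at most $M_n$, so it converges. The last term tends to 0, so the first term converges too. Hence, a.s. on the event $\Omega_{N,L}=\{\chi_n=1\text{ for all }n\ge N\}$, the sequence $(Y_n)$ has a limit and $\sum a_nY_n<\infty$. Since $\sum a_n=\infty$, this limit is 0.

By Step 1, the countable union of the events $\Omega_{N,L}$ has probability 1. Thus $\limsup\|X_n-\theta\|\le\varepsilon$ a.s. Taking $\varepsilon=1,\frac12,\frac13,\dots$ gives $X_n\to\theta$ a.s., and Cesàro's lemma gives $\bar X_n\to\theta$ a.s. ∎

## 3 Comparison with the earlier proof

The only earlier proof known to us is that of Lalloué et al. (2019). We describe its outline from memory, and nothing in Section 2 depends on this description. It works with $\|X_n-\theta\|^2$, whose recursion contains a bias term of unknown sign. That approach involves four tasks.

1. Split $G_n$ into the gradient for exactly standardized data and error terms, and bound these in terms of $X_n$, $\hat R_{n-1}-m$ and $\hat\Gamma_{n-1}-\Gamma$.
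2. Show that $\sum a_n\|\hat R_{n-1}-m\|$ and $\sum a_n\|\hat\Gamma_{n-1}-\Gamma\|$ are a.s. finite. This is a lemma of Duarte et al. (2018), and it uses the moments of order 4 and the condition $\sum a_n/\sqrt n<\infty$.
3. Apply the Robbins–Siegmund theorem with the resulting random coefficients.
4. Use the strict convexity of the cost function to show that the limit of $\|X_n-\theta\|$ is 0.

In Section 2, the first two tasks are replaced by the single fact that $A_n\to\mathrm{Id}$. The third is reduced to one explicit supermartingale. The counterpart of the fourth is Step 2, which needs no Hessian and no Lipschitz bound. It uses only that $h$ is bounded, continuous and strictly increasing.

The proof also covers more cases. For example, the step-size $a_n=1/(\sqrt n\,\ln(n+1))$ is now allowed, although $\sum a_n/\sqrt n=\infty$. The empirical means and standard deviations may also be replaced by any strongly consistent estimators computed from past batches, however slowly they converge.

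## Conclusion

We have proved the almost sure convergence of the constrained logistic process with online standardized data, and of its average, under weaker moment and step-size assumptions than those of the source paper. Once the target point is replaced by a small ball, the standardization error has only to fall below a fixed threshold. The strong law of large numbers ensures this, and a single supermartingale gives the convergence.

## Résumé

Cette note donne une preuve courte de la convergence presque sûre du gradient stochastique projeté, et de sa moyenne, en régression logistique avec standardisation en ligne. Les observations sont i.i.d., les covariables ne vérifient aucune relation affine et le paramètre appartient au convexe fermé des contraintes. L'emploi de la distance à une petite boule centrée sur le paramètre dispense de toute majoration du biais. Il suffit de moments d'ordre 2 et de pas positifs tels que $\sum a_n=\infty$ et $\sum a_n^2<\infty$.
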